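\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cmax}{\mathcal{C}_{\max}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Size-Free Guarantee with Sharp Exponents\\
for Patch-Based Image Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chen, Shah, and Golland stated an error bound for patch-based nearest-neighbor
and weighted majority voting segmentation. It has factors that grow with the
image, the search window, and the training set, and it decays as
$\exp(-\G/16\sigma^2)$ in the gap $\G$ between training patches of opposite
labels. For the same algorithms with cubic search windows, we prove a bound
with none of these factors. For nearest neighbors and suitably tuned voting,
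the constant $16$ becomes $8$, which no algorithm can improve. We determine the
best constant in such a size-free bound for every voting bandwidth, both for
$\G$ and for the gap between the underlying mixture means. Our bounds contain a
term in the patch dimension $d$. Such a term is necessary: the earlier bound is
false without it, and in high dimension $\G$ begins to certify accuracy exactly
at $2\sigma^2d$.
\end{abstract}

\section{Introduction}

Patch-based segmentation labels a pixel by comparing the patch around it with
labeled patches from training images \cite{coupe,rousseau}. The comparison runs
over a search window, and the label comes either from the best match or from a
vote weighted by similarity. A wide window makes up for poor registration, and
a large training set captures anatomical variability. Both also supply more
wrongly labeled patches that can match by accident.

Chen, Shah, and Golland \cite{csg} studied this tradeoff in a model where each
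patch is drawn from a sub-Gaussian mixture, adapting an analysis of time series
classification \cite{cns}. Their bound pays for every patch searched. It thus
asks for more separation between the labels as the window or the training set
grows, and they suggest subsampling the training data. The thesis
\cite{thesis} and the monograph \cite{cs} revisit these guarantees and give a
lower bound for the time series model. The monograph suspects the corresponding
upper bound of being loose and leaves open whether the two rules are optimal
\cite[Section~5.1.6]{cs}. General nearest-neighbor theory \cite{cd,cover}
concerns i.i.d.\ samples from the test distribution, whereas the patches in a
window are dependent and follow different distributions. The natural benchmark
is $\exp(-\Delta^2/8\sigma^2)$, the optimal rate for clustering Gaussian
mixtures whose means are $\Delta$ apart \cite{dreveton,lz}.

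We show that there is no need to pay for the patches searched. A single pixel
can be outvoted when its window is dominated by the other label, but few pixels
can be in that position at once. To exploit this, we charge each error to the
training patches that cause it, and we bound the total charge that one training
patch receives from all pixels. The idea of bounding the total influence of a
training point comes from the consistency proofs of Stone \cite{stone}, Devroye
and Wagner \cite{dw}, and Spiegelman and Sacks \cite{ss}. We apply it jointly
over pixel locations and patch values, and we show that the influence across
the gap is exponentially small.

Section~\ref{sec:main} states the resulting guarantee, which holds for every
bandwidth and training set size. Section~\ref{sec:limits} shows that all of its
exponents are attained. It also gives a counterexample to the bound of
\cite{csg} for large patches, and finds the smallest gap that can certify
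accuracy.

\section{Pointwise Segmentation and a Size-Free Guarantee}
\label{sec:main}

We follow the notation of \cite{csg}. The pixels form a finite set
$\I\subset\mathbb{Z}^D$. At pixel $i$, the label is $L(i)\in\{+1,-1\}$ and the
intensity patch is $Y[i]\in\mathbb{R}^d$.

\textbf{Model.}
Pixel $i$ has a hidden component $K(i)$ that takes at most $\Cmax$ values, with
$\Prob(K(i)=c)=\rho_{ic}$. The smallest weight is $\rho_{\min}$. Given
$K(i)=c$, we have $L(i)=\lambda_{ic}$ and $Y[i]=\mu_{ic}+W$, where
\begin{equation}\label{eq:subg}
\E\, e^{\langle s,W\rangle}\le e^{\sigma^2\|s\|^2/2}
\qquad\text{for all }s\in\mathbb{R}^d .
\end{equation}
This includes the i.i.d.\ sub-Gaussian entries of \cite{csg}, and the law of
$W$ may depend on $(i,c)$. The test pair $(Y,L)$ and the training pairs
$(Y_1,L_1),\dots,(Y_n,L_n)$, together with their components $K,K_1,\dots,K_n$,
are i.i.d. Within one image, patches may be arbitrarily dependent.

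One part of our result concerns a special case. We call the noise \emph{white}
if each patch occupies a translate of a fixed set of at most $d$ pixels and,
given all of $K$, pairwise disjoint patches are independent, each with the law
of its own component. An example is a random clean image plus independent
i.i.d.\ pixel noise.

\textbf{Inference.}
Each pixel $i$ has a search window $N(i)\subseteq\I$ containing $i$, and $|N|$
is the largest window size. Let $k(X,Z)=\exp(-\theta\|X-Z\|^2)$.
\textit{Weighted majority voting} gives the test patch $X=Y[i]$ the label
$\ell$ that maximizes
\[
V_\ell(i|X)=\sum_{u=1}^n\sum_{j\in N(i)}k(X,Y_u[j])\,\mathbf{1}\{L_u(j)=\ell\}.
\]
\textit{Nearest-neighbor segmentation} copies the label of the closest of these
patches, choosing uniformly among ties. We refer to it as $\theta=\infty$. For
either rule, the error rate given the training data is
\[
\Err=\frac1{|\I|}\sum_{i\in\I}
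\Prob(\text{pixel $i$ is mislabeled}\mid\text{training data}).
\]

\textbf{Theoretical guarantee.}
We use two measures of separation, the \emph{training gap} of \cite{csg} and
the \emph{true gap}:
\[
\G=\min_{\substack{u,v,\ i,\ j\in N(i)\\ L_u(i)\ne L_v(j)}}\|Y_u[i]-Y_v[j]\|^2,
\qquad
\G^*=\min_{\substack{c,c',\ i,\ j\in N(i)\\ \lambda_{ic}\ne\lambda_{jc'}}}
\|\mu_{ic}-\mu_{jc'}\|^2 .
\]
An empty minimum is $\infty$. For $\theta\in\{1/(8\sigma^2),\infty\}$,
Theorem~1 of \cite{csg} asserts that
\begin{equation}\label{eq:old}
\E\,\Err\le|\I|\,\Cmax\exp\Big(-\frac{n\rho_{\min}}8\Big)
+|N|\,n\exp\Big(-\frac{\G}{16\sigma^2}\Big).
\end{equation}
It assumes the \emph{jigsaw condition}: each component of pixel $i$ occurs with
weight at least $\rho_{\min}$ at some pixel of $N(i)$. This is automatic here
because $i\in N(i)$. Remark~\ref{rem:jigsaw} treats the case where only the
jigsaw condition is available.

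\emph{Window overlap.}
Call $B\subseteq\I$ a \emph{block} if $B\subseteq N(i)$ for all $i\in B$, and
let $B^+=\bigcup_{i\in B}N(i)$. Define
\[
\kappa=\min\frac1{|\I|}\sum_B|B^+|,
\]
where the minimum is over partitions of $\I$ into blocks. Singletons are
blocks, so $1\le\kappa\le|N|$. For \emph{cubic windows}
$N(i)=\{j\in\I:\|j-i\|_\infty\le r\}$, partition the lattice into cubes with
$r+1$ pixels per side. Each $B^+$ lies in the $3^D$ cubes around $B$. Hence
$\kappa\le3^D$ for every radius $r$.

\emph{Exponents.}
Let $t=2\sigma^2\theta$. For $a\in\{0,1,\infty\}$, set $\Gamma_a=2\Lambda_a^2$,
where $\Lambda_a$ is the supremum of $x+y+z$ over real $x,y,z\ge0$ subject to
\begin{equation}\label{eq:var}
x\le1,\qquad y\le a,\qquad x^2+y^2+t(z^2-x^2)\le1 .
\end{equation}
For $t=\infty$, the last constraint is read as $z\le x$. The three variables
split the separation into the noise of the test patch ($x$), the noise of a
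wrongly labeled training patch ($y$), and the distance left between them ($z$).
Let $t_0\approx0.555$ be the root of $t^3-2t^2-t+1$ in $(0,1)$, and let
$t_1=(1+\sqrt5)/2$. Then
\begin{equation}\label{eq:closed}
\begin{aligned}
\Gamma_0&=\begin{cases}\frac{2}{t(1-t)},&t\le\frac12,\\
8,&t\ge\frac12,\end{cases}
\qquad
\Gamma_\infty=\begin{cases}2+\frac{2}{t(1-t)},&t\le t_0,\\
2(1+\sqrt{1+t})^2,&t\ge t_0,\end{cases}\\
\Gamma_1&=\begin{cases}\Gamma_\infty,&t\le t_1,\\
2\big(2+\sqrt{1-1/t}\big)^2,&t\ge t_1.\end{cases}
\end{aligned}
\end{equation}
The two terms of our bound are
\begin{align*}
m_n&=\frac1{|\I|}\sum_{i,c}\rho_{ic}\,e^{1-n\rho_{ic}/2}
\ \le\ \min\Big\{e^{1-n\rho_{\min}/2},\ \frac{2\Cmax}{n}\Big\},\\
F_a(g)&=\exp\Big(-\frac{g}{\Gamma_a\sigma^2}+\frac{3\sqrt{dg}}{\sigma}\Big),
\qquad F_a(\infty)=0 .
\end{align*}
All proofs, including the derivation of \eqref{eq:closed}, are in the
supplementary material.

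\begin{theorem}\label{thm:main}
Under the model above, the following hold for all $n\ge1$ and
$\theta\in(0,\infty]$.
\begin{enumerate}
\item There is a random variable $M\ge0$ with $\E M\le m_n$ such that, almost
surely,
\[\Err\le M+\kappa F_0(\G).\]
\item If the noise is white, then $\E\,\Err\le m_n+\kappa F_1(\G^*)$.
\item For any dependence between patches,
$\E\,\Err\le m_n+\kappa F_\infty(\G^*)$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\caption{The constants that take the place of $16$ in \eqref{eq:old}. Smaller
is better. By Theorem~\ref{thm:tight}, none can be lowered in
Theorem~\ref{thm:main}.}
\label{tab:const}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccc}
\hline
 & $\theta=1/(8\sigma^2)$ & $\theta=1/(4\sigma^2)$ & $\theta=\infty$\\
\hline
Training gap ($\Gamma_0$) & $32/3$ & $8$ & $8$\\
True gap, white noise ($\Gamma_1$) & $38/3$ & $10$ & $18$\\
True gap, any dependence ($\Gamma_\infty$) & $38/3$ & $10$ & $\infty$\\
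\hline
\end{tabular}
\end{table}

\noindent
Part~1 is the direct counterpart of \eqref{eq:old}. We state it for $\Err$
rather than $\E\,\Err$ because $\G$ is random. The factor $|\I|\Cmax$ becomes
$e$, and for cubic windows the factor $|N|n$ becomes at most $3^D$. Both
exponents improve for both algorithms of \cite{csg} (Table~\ref{tab:const}). In
each part, $m_n+\kappa F_a(g)\le\varepsilon$ as soon as
\[
n\ge\frac2{\rho_{\min}}\log\frac{2e}{\varepsilon}
\qquad\text{and}\qquad
\frac{\sqrt g}{\sigma}\ge3\Gamma_a\sqrt d
+\sqrt{\Gamma_a\log\frac{2\kappa}{\varepsilon}} .
\]
For cubic windows, neither condition involves the size of the image or the
window, and the second does not involve $n$.

The training gap itself shrinks as data accumulate, which is the reason for
parts~2 and~3. Their right-hand sides decrease in $n$, so the guarantee calls
for no subsampling. They also single out a bandwidth, since $\Gamma_1$ and
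$\Gamma_\infty$ are both uniquely minimized at $\theta=1/(4\sigma^2)$.

In real images, the true gap may be small at a few boundary pixels. Parts~2
and~3 tolerate this. They hold with any $g>0$ in place of $\G^*$ if we add to
$m_n$ the pixel-averaged weight of those components $(i,c)$ for which $N(i)$
contains an oppositely labeled mean at squared distance less than $g$
(Remark~\ref{rem:local}).

\section{Limits of Pointwise Segmentation}
\label{sec:limits}

\textbf{Sharpness of the exponents.}
Each constant in \eqref{eq:closed} is forced by an image with only two
homogeneous regions.

\begin{theorem}\label{thm:tight}
Fix $d$, $\sigma$, $\theta\in(0,\infty]$, $a\in\{0,1,\infty\}$, and
$0<\Gamma<\Gamma_a$. There are models indexed by $g\to\infty$, with cubic
windows, $\kappa=\rho_{\min}=1$, $n=\lceil(g/\sigma^2)^2\rceil$, and
$\G^*\ge g$, such that with probability tending to one,
\begin{equation}\label{eq:lower}
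\Err\ge\exp\big(-g/(\Gamma\sigma^2)\big).
\end{equation}
For $a\in\{0,1\}$ the noise is white. For $a=0$ we also have
$\Prob(\G\ge g)\to1$.

If $\Gamma<8$, there are also one-pixel Gaussian models with $\rho_{\min}=1/2$,
the same $n$, $\G^*\ge g$, and $\Prob(\G\ge g)\to1$, in which every algorithm
satisfies \eqref{eq:lower} for large $g$.
\end{theorem}

\noindent
In these models $m_n$ is negligible compared with \eqref{eq:lower}, so no
$\Gamma_a$ in Theorem~\ref{thm:main} can be reduced. In terms of the training
gap, nearest neighbors and voting with $\theta\ge1/(4\sigma^2)$ have the best
exponent of any algorithm. In terms of the true gap, tuned voting has a
strictly better worst case than nearest neighbors. Under arbitrary dependence,
nearest neighbors have no size-free exponential bound at all. The two-region
examples use large windows, so they do not exclude better exponents in bounds
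that depend on $|N|$.

\textbf{Patch dimension.}
Unlike \eqref{eq:old}, our bound involves $d$. To see why it must, take one
pixel with two equally likely components that have opposite labels, the same
mean, and $\mathcal{N}(0,\sigma^2\mathbf{I})$ noise. The patch is independent
of the label, so every algorithm has $\Err=1/2$. However, the squared distance
between two training patches is distributed as $2\sigma^2\chi^2_d$. By the
chi-squared lower tail and a union bound, $\G\ge(2-o(1))\sigma^2d$ with
probability tending to one whenever $d\to\infty$ and $\log n=o(d)$. For $n=64$,
the right-hand side of \eqref{eq:old} therefore tends to $2e^{-4}<0.04$, in
probability and in mean. So \eqref{eq:old} is false as stated.

That noise alone makes the gap grow with the dimension was observed in
\cite{cns}. The example shows that this part of the gap carries no information.
Theorem~\ref{thm:main} is informative once the gap exceeds a large multiple of
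$\sigma^2d$. The next bound reaches down to the level of the example, at the
price of a slower first term and a logarithmic dependence on $n|N|$.

\begin{theorem}\label{thm:dim}
Let $\theta\in(0,\infty]$, $h\ge2\sigma^2d$, and $g=h+\theta^{-1}\log(n|N|)$.
For any dependence between patches,
\[
\E\big[\Err\,\mathbf{1}\{\G>g\}\big]\le\frac{\Cmax+2}{n+1}
+\exp\Big(-\frac{(\sqrt h-\sigma\sqrt{2d})^2}{4\sigma^2}\Big).
\]
\end{theorem}

\noindent
Fix $\sigma$, $\theta$, and $\varepsilon>0$, and let $d\to\infty$ with
$\Cmax=o(n)$ and $\log(n|N|)=o(d)$. The expected error on the event
$\G\ge(2+\varepsilon)\sigma^2d$ then tends to zero, while
$\G\ge(2-\varepsilon)\sigma^2d$ is compatible with random guessing. The
critical training gap is therefore $2\sigma^2d$.

\section{Conclusions}

Averaged over pixels, the errors of nearest-neighbor and weighted majority
voting segmentation obey bounds that do not grow with the image, the cubic
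search window, or the training set. The best exponents in such bounds are the
values of one optimization problem in three variables. They favor the voting
bandwidth $\theta=1/(4\sigma^2)$, whose worst-case exponent is unaffected by
dependence between patches.

Our exponents are exact when the gap is large compared with $\sigma^2d$. We
have not optimized the term $3\sqrt{dg}/\sigma$, and the exact worst-case rate
for gaps proportional to $\sigma^2d$ remains open. It would also be useful to
know whether merging overlapping label patches, as in the multipoint algorithm
of \cite{csg}, improves the exponents.

\begin{thebibliography}{16}

\bibitem{bk} D. Berend and A. Kontorovich. On the concentration of the missing
mass. \emph{Electronic Communications in Probability}, 2013. arXiv:1210.3248.

\bibitem{cd} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest
neighbor classification. In \emph{Neural Information Processing Systems}, 2014.

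\bibitem{thesis} G. H. Chen. \emph{Latent Source Models for Nonparametric
Inference}. PhD thesis, MIT, 2015.

\bibitem{cns} G. H. Chen, S. Nikolov, and D. Shah. A latent source model for
nonparametric time series classification. In \emph{Neural Information
Processing Systems}, 2013.

\bibitem{cs} G. H. Chen and D. Shah. Explaining the success of nearest neighbor
methods in prediction. \emph{Foundations and Trends in Machine Learning}, 2018.
Revised 2025, arXiv:2502.15900.

\bibitem{csg} G. H. Chen, D. Shah, and P. Golland. A latent source model for
patch-based image segmentation. In \emph{MICCAI}, 2015. arXiv:1510.01648.

\bibitem{coupe} P. Coup\'e et al. Patch-based segmentation using expert priors:
Application to hippocampus and ventricle segmentation. \emph{NeuroImage}, 2011.

\bibitem{cover} T. Cover and P. Hart. Nearest neighbor pattern classification.
\emph{IEEE Transactions on Information Theory}, 1967.

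\bibitem{dw} L. Devroye and T. J. Wagner. Distribution-free consistency results
in nonparametric discrimination and regression function estimation.
\emph{Annals of Statistics}, 1980.

\bibitem{dreveton} M. Dreveton, A. G\"ozeten, M. Grossglauser, and P. Thiran.
Universal lower bounds and optimal rates: Achieving minimax clustering error in
sub-exponential mixture models. arXiv:2402.15432, 2024.

\bibitem{hkz} D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for
quadratic forms of subgaussian random vectors. \emph{Electronic Communications
in Probability}, 2012.

\bibitem{ks} M. Kearns and L. Saul. Large deviation methods for approximate
probabilistic inference. In \emph{Uncertainty in Artificial Intelligence}, 1998.

\bibitem{lz} Y. Lu and H. H. Zhou. Statistical and computational guarantees of
Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

\bibitem{rousseau} F. Rousseau, P. A. Habas, and C. Studholme. A supervised
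patch-based approach for human brain labeling. \emph{IEEE Transactions on
Medical Imaging}, 2011.

\bibitem{ss} C. Spiegelman and J. Sacks. Consistent window estimation in
nonparametric regression. \emph{Annals of Statistics}, 1980.

\bibitem{stone} C. J. Stone. Consistent nonparametric regression.
\emph{Annals of Statistics}, 1977.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

We divide all patches by $\sigma$, so that $\sigma=1$ and
$k(X,Z)=e^{-t\|X-Z\|^2/2}$. We write $\delta=\sqrt d$.

\section{Preliminaries}

\textbf{Derivation of \eqref{eq:closed}.}
Let $t<1$, and first ignore the constraint $x\le1$. For $a=\infty$, the
Cauchy--Schwarz inequality gives the value $\Lambda$ with
$\Lambda^2=1+\frac1{t(1-t)}$, attained at
$(x,y,z)=(\frac1{1-t},1,\frac1t)/\Lambda$. This point has $y\le1$, and it has
$x\le1$ exactly when $t\le t_0$. For $a=0$ we get $\Lambda^2=\frac1{t(1-t)}$,
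attained at $(\frac1{1-t},0,\frac1t)/\Lambda$, and $x\le1$ exactly when
$t\le\frac12$.

For all larger finite $t$, the optimum has $x=1$. This follows from convexity
if $t<1$, and from the fact that increasing $x$ preserves the last constraint
if $t\ge1$. It remains to maximize $y+z$ subject to $y^2+tz^2\le t$ and
$y\le a$. The concave function $y+\sqrt{1-y^2/t}$ peaks at $y=t/\sqrt{1+t}$
with value $\sqrt{1+t}$, so the optimal $y$ is $\min\{a,t/\sqrt{1+t}\}$. Since
$t/\sqrt{1+t}\le1$ exactly when $t\le t_1$, this gives \eqref{eq:closed}. For
$t=\infty$ we have $\Lambda_a=2+a$. The point $(1,0,1)$ is always feasible, so
$\Lambda_a\ge2$.

\textbf{Two lemmas.}
The first collects standard facts. The Gaussian averaging in its proof is as
in \cite{hkz}.

\begin{lemma}\label{lem:noise}
If $W$ satisfies \eqref{eq:subg} with $\sigma=1$, then $\E\|W\|^2\le d$ and
\begin{align}
\Prob(W\in Q)&\le e^{-\dist(0,Q)^2/2}&&\text{for every cube }Q,
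\label{eq:cube}\\
\E\,e^{(1-\beta)\|W\|^2/2}&\le\beta^{-d/2}&&\text{for }0<\beta\le1,
\label{eq:mgf}\\
\Prob(\|W\|\ge r)&\le e^{-(r-\delta)^2/2}&&\text{for }r\ge\delta.
\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Expanding \eqref{eq:subg} at $s=0$ bounds the second moment. If $s$ is the
point of the closure of $Q$ nearest to $0$, then
$\langle s,w\rangle\ge\|s\|^2$ on $Q$, and Markov's inequality gives
\eqref{eq:cube}. Averaging \eqref{eq:subg} over
$s\sim\mathcal{N}(0,(1-\beta)\mathbf{I})$ gives \eqref{eq:mgf}. With
$\beta=d/r^2$, Markov's inequality then bounds $\Prob(\|W\|\ge r)$ by
$(r/\delta)^de^{-(r^2-d)/2}$. Now use $\log(r/\delta)\le r/\delta-1$. \qed
\end{proof}

The second extends Stone's cone argument \cite{stone} to Gaussian weights,
uniformly in the bandwidth.

\begin{lemma}\label{lem:stone}
For all $Z,p_1,\dots,p_m\in\mathbb{R}^d$ and $\theta\in(0,\infty)$,
\[
\sum_{l=1}^m\frac{k(p_l,Z)}{k(p_l,Z)+\sum_{l'\ne l}k(p_l,p_{l'})}
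\le12\cdot7^d .
\]
The same bound therefore holds for the limit as $\theta\to\infty$.
\end{lemma}

\begin{proof}
Translate and rescale so that $Z=0$ and $\theta=1$. The unit sphere has an
$8^{-1/2}$-net of size at most $(1+2\sqrt8)^d\le7^d$. Hence $\mathbb{R}^d$
splits into at most $7^d$ cones, within each of which
$\langle p,p'\rangle\ge\frac34\|p\|\|p'\|$. For two points in one cone with
norms $r$ and $r'$,
\begin{equation}\label{eq:ratio}
k(p,p')/k(p,0)\ge\exp\big(r'(\tfrac32r-r')\big).
\end{equation}
We show that each cone contributes at most $12$.

If the cone has $h$ points of norm less than $1$, then by \eqref{eq:ratio} each
contributes at most $1/(1+(h-1)/e)\le e/h$. Among the remaining points, set
aside one of least norm. It contributes at most $1$. Sort the others into
shells $q^s\le r<q^{s+1}$, where $q=5/4$ and $s=0,1,\dots$. If shell $s$ has
$h$ points, each of them has $h$ companions with $1\le r'\le5r/4$, namely the
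rest of the shell and the point set aside. For each companion, the ratio
\eqref{eq:ratio} is at least $e^{q^s/4}\ge eq^s/4$. The shell thus contributes
at most $4/(eq^s)$. The total for the cone is at most $e+1+20/e<12$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We prove the three parts together, taking $(g,a)$ to be $(\G,0)$, $(\G^*,1)$,
and $(\G^*,\infty)$, respectively. The symbols $\Prob_{ic}$ and $\E_{ic}$ refer
to a test patch $X$ drawn from component $(i,c)$, with the training data and
their hidden components held fixed. Training patches are counted by their
indices $(u,j)$, even if their values coincide.

\textbf{Step 1: Covered components.}
A \emph{witness} of $(i,c)$ is a training patch $Y_u[i]$ with $K_u(i)=c$ and
$\|Y_u[i]-\mu_{ic}\|\le3\delta$. Call $(i,c)$ \emph{covered} if it has at least
$1+n\rho_{ic}/20$ witnesses. By Markov's inequality, the number $S$ of
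witnesses is binomial with success probability at least $8\rho_{ic}/9$. So
$(i,c)$ is uncovered with probability at most
\[
e^{1+n\rho_{ic}/20}\,\E e^{-S}
\le\exp\Big(1+\frac{n\rho_{ic}}{20}-\frac89(1-e^{-1})n\rho_{ic}\Big)
\le e^{1-n\rho_{ic}/2}.
\]
Let $M=|\I|^{-1}\sum_{(i,c)\text{ uncovered}}\rho_{ic}$. Then $\E M\le m_n$,
and it remains to bound the error on covered components.

A training patch $Z=Y_u[j]$ is \emph{wrong} for $(i,c)$ if $j\in N(i)$ and
$L_u(j)\ne\lambda_{ic}$. If $g=\infty$, covered components have no wrong
patches and cause no errors. If $F:=F_a(g)\ge1$, the claim is trivial. We may
thus assume that $g$ and $\Lambda:=\Lambda_a$ are finite and that $F<1$. Put
\[
R=\sqrt g/\Lambda,\qquad\beta=d/g,\qquad\text{so that}\qquad
F=e^{-R^2/2+3\delta\sqrt g}.
\]
From $F<1$ and $\Lambda\ge2$ we get
\begin{equation}\label{eq:range}
12\delta<R\le\sqrt g/2,\qquad\sqrt\beta<1/24 .
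\end{equation}

Call $X$ \emph{typical} if $\|X-\mu_{ic}\|<R-4\delta$. By \eqref{eq:tail} and
\eqref{eq:range},
\begin{equation}\label{eq:atyp}
\Prob_{ic}(X\text{ is not typical})\le e^{-(R-5\delta)^2/2}\le e^{-12}F .
\end{equation}
For a training patch $Z$, let $y(Z)=0$ in part~1, and let $y(Z)$ be the norm of
its noise in parts~2 and~3. Call $Z$ an \emph{outlier} if $y(Z)>aR$, and an
\emph{inlier} otherwise. Outliers exist only in part~2.

\textbf{Step 2: One test patch and one wrong patch.}
Tile $\mathbb{R}^d$ by half-open unit cubes $Q$, which have diameter $\delta$.
Put $x_{ic}(Q)=\dist(\mu_{ic},Q)+4\delta$. Every point in the closure of $Q$ is
within $x_{ic}(Q)$ of $\mu_{ic}$ and of each witness of $(i,c)$.

Let $(i,c)$ be covered, let $Q$ contain a typical point, and let $Z$ be wrong
for $(i,c)$. Write $x=x_{ic}(Q)$, $y=y(Z)$, and $z=\dist(Z,Q)$. Then
\begin{equation}\label{eq:tri}
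x<R\qquad\text{and}\qquad x+y+z\ge\sqrt g=\Lambda R .
\end{equation}
The second statement is the triangle inequality. In part~1 it is applied
between a witness and $Z$. In parts~2 and~3 it is applied between $\mu_{ic}$
and the mean of the component that generated $Z$.

Suppose that $t<\infty$ and $Z$ is an inlier. Let $R'=(x+y+z)/\Lambda\ge R$.
The point $(x,y,z)/R'$ satisfies the first two constraints of \eqref{eq:var},
and its coordinates sum to $\Lambda$. It cannot satisfy the third constraint
strictly, since we could then increase its last coordinate. Therefore
\[
x^2+y^2+t(z^2-x^2)\ge R'^2
\ge\Big(1-\frac d{R^2}\Big)R^2+\frac d{R^2}R'^2
\ge R^2-d+\beta(y^2+z^2).
\]
By \eqref{eq:cube}, $\Prob_{ic}(X\in Q)\le e^{-(x-4\delta)^2/2}
\le e^{-x^2/2+4\delta R-8d}$. Also $k(X,Z)\le e^{-tz^2/2}$ for $X\in Q$. With
$A=\exp(-R^2/2+4\delta R-15d/2)$, these three bounds give
\begin{equation}\label{eq:key}
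\E_{ic}\big[k(X,Z)\mathbf{1}\{X\in Q\}\big]
\le A\,e^{-tx^2/2}\,e^{(1-\beta)y^2/2}\,e^{-\beta z^2/2}.
\end{equation}

\textbf{Step 3: Charging errors to training patches.}
For $t<\infty$, define the \emph{share} of a training patch $Z$ in the window
of $i$ as
\[
s_i(X,Z)=\frac{k(X,Z)}{V_{+1}(i|X)+V_{-1}(i|X)} .
\]
For $t=\infty$, define it as the limit of this ratio. The limit is the
probability that the nearest-neighbor rule selects $Z$.

Let $(i,c)$ be covered with label $\ell$, and let $X$ be typical. For
$t<\infty$, split the wrong vote as $V_{-\ell}=V^{\rm in}+V^{\rm out}$
according to inliers and outliers. An error requires
$V^{\rm in}+V^{\rm out}\ge V_\ell$. If in addition $V^{\rm in}<V_\ell/2$, then
$V^{\rm out}>V_\ell/2>V^{\rm in}$, so $V^{\rm out}$ is more than a quarter of
the total vote. The probability of error given $X$ is thus at most
\begin{equation}\label{eq:split}
2\sum_{Z\text{ wrong inlier}}\frac{k(X,Z)}{V_\ell(i|X)}
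\;+\;4\sum_{Z\text{ wrong outlier}}s_i(X,Z).
\end{equation}
For $t=\infty$, a wrong patch can be selected only if it is at least as close
to $X$ as the witnesses are. Then $z\le x<R$, and \eqref{eq:tri} gives
$y>(\Lambda-2)R=aR$. So only outliers cause errors, and \eqref{eq:split} holds
with its first sum omitted.

Fix a partition into blocks that attains $\kappa$. We bound the two sums in
\eqref{eq:split} one block and one training patch at a time.

\textbf{Step 4: Inliers.}
Here $t<\infty$. Let $H$ be the set of covered components with label $\ell$ at
pixels of a block $B$. The window of each $i\in B$ contains $B$, so all
witnesses of all members of $H$ vote at $i$. Hence, for $X\in Q$,
\begin{equation}\label{eq:own}
V_\ell(i|X)\ge\frac n{20}\sum_{(i',c')\in H}
\rho_{i'c'}\,e^{-t\,x_{i'c'}(Q)^2/2}.
\end{equation}
Fix an inlier $Z=Y_u[j]$ with $j\in B^+$ and label $-\ell$. Multiply
\eqref{eq:key} by $\rho_{ic}$, and sum over those $(i,c)\in H$ for which
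$j\in N(i)$ and $Q$ contains a typical point. The factors
$\rho_{ic}e^{-tx^2/2}$ add up to at most the sum in \eqref{eq:own}, so they
cancel against it. This cancellation removes the size of the window. Summing
over $Q$ gives
\begin{multline}\label{eq:charge}
\sum_{(i,c)\in H:\ j\in N(i)}\rho_{ic}\,
\E_{ic}\Big[\frac{k(X,Z)}{V_\ell(i|X)}\mathbf{1}\{X\text{ typical}\}\Big]\\
\le\frac{20A}n\,e^{(1-\beta)y(Z)^2/2}\sum_Qe^{-\beta\dist(Z,Q)^2/2}.
\end{multline}
The last sum factors over coordinates. By \eqref{eq:range}, it is at most
\[
\Big(1+2\sum_{l\ge0}e^{-\beta l^2/2}\Big)^d
\le\big(3+\sqrt{2\pi/\beta}\big)^d\le3^d\beta^{-d/2}.
\]

Now sum \eqref{eq:charge} over the at most $n|B^+|$ choices of $Z$ and over all
blocks, and divide by $|\I|$. In part~1, $e^{(1-\beta)y(Z)^2/2}=1$. In parts~2
and~3, $\beta$ is deterministic and this factor has mean at most $\beta^{-d/2}$
by \eqref{eq:mgf}. The result is thus at most $20\kappa A3^d\beta^{-d}$, almost
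surely in part~1 and in expectation otherwise. Since $2\log v\le v$, we have
$\beta^{-d}\le e^{\delta\sqrt g}$. Also $4\delta R\le2\delta\sqrt g$. The first
term of \eqref{eq:split} therefore contributes at most
\begin{equation}\label{eq:in}
40\,(3e^{-15/2})^d\,\kappa F\le\kappa F/10
\end{equation}
to the error rate. Together with \eqref{eq:atyp}, this proves parts~1 and~3.

\textbf{Step 5: Outliers.}
Now assume that the noise is white. A patch meets at most $d(d-1)$ others, so
we can color the pixels with $d^2$ colors such that patches of one color are
pairwise disjoint. Fix a block $B$ and a patch $Z=Y_u[j]$ with $j\in B^+$. Let
\[
T=\sum_{\substack{(i,c)\text{ covered}\\ i\in B,\ j\in N(i)}}
\rho_{ic}\,\E_{ic}\,s_i(X,Z).
\]
For each color, let $J$ be the set of pairs $(v,i)$ with $v\ne u$ and with
$i\in B$ of that color. For $(v,i)\in J$ define
\[
w_{vi}(X)=\frac{k(X,Z)}
{k(X,Z)+\sum_{(v',i')\in J\setminus\{(v,i)\}}k(X,Y_{v'}[i'])},
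\]
taking the limit if $t=\infty$. If $j\in N(i)$, every patch in this denominator
votes at $i$, so $s_i(X,Z)\le w_{vi}(X)$. A covered component has at least
$n\rho_{ic}/20$ witnesses outside image $u$, so
$\rho_{ic}\le\frac{20}n|\{v\ne u:K_v(i)=c\}|$. Consequently,
\[
T\le\frac{20}n\sum_J\ \sum_{(v,i)\in J}\E_{i,K_v(i)}\,w_{vi}(X).
\]

The right-hand side no longer refers to coverage. Condition on image $u$ and on
$K_1,\dots,K_n$. The patches indexed by a given $J$ are then independent,
$Y_v[i]$ has the law of component $(i,K_v(i))$, and the function $w_{vi}$ does
not involve $Y_v[i]$. So the inner sum has the same conditional mean as
$\sum_{(v,i)\in J}w_{vi}(Y_v[i])$, which is at most $12\cdot7^d$ by
Lemma~\ref{lem:stone}. The conditioning determines whether $Z$ is an outlier.
By \eqref{eq:tail},
\[
\E\big[T\,\mathbf{1}\{Z\text{ is an outlier}\}\big]
\le\frac{240\,d^2\,7^d}n\,e^{-(R-\delta)^2/2}.
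\]
By \eqref{eq:range}, $e^{-(R-\delta)^2/2}\le e^{-5\delta\sqrt g/2}F
\le e^{-60d}F$. Sum over $Z$ and $B$ and divide by $|\I|$. The second term of
\eqref{eq:split} then contributes at most
$960\,d^27^de^{-60d}\kappa F\le\kappa F/2$ in expectation. Adding
\eqref{eq:atyp} and \eqref{eq:in} proves part~2. \qed

\begin{remark}\label{rem:local}
The gap enters only through \eqref{eq:tri}, and only for covered components. In
parts~2 and~3 we may therefore fix any $g>0$ and also declare $(i,c)$ uncovered
when $N(i)$ contains an oppositely labeled mean at squared distance less than
$g$. This gives the extension stated at the end of Section~\ref{sec:main}.
\end{remark}

\begin{remark}\label{rem:jigsaw}
Suppose that only the jigsaw condition holds, so that $i\notin N(i)$ and
$\rho_{ic}<\rho_{\min}$ are allowed. Take the witnesses of $(i,c)$ from the
matching component in $N(i)$, and require $1+n\rho_{\min}/20$ of them. Use the
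sets $B=\{i\}$ with $B^+=N(i)$. A maximum dominates a weighted average, so
\eqref{eq:own} holds with $n\rho_{\min}$ in place of $n$. Parts~1 and~3 follow
with $e^{1-n\rho_{\min}/2}$ in place of $m_n$ and $|N|/\rho_{\min}$ in place of
$\kappa$. For \eqref{eq:tri} in part~1, the minimum defining $\G$ must now run
over all pairs of pixels that lie in a common window.
\end{remark}

\section{Proof of Theorem \ref{thm:tight}}

Below, $c>0$ denotes constants that do not depend on $g$. Since $\Gamma$ can be
increased slightly, it suffices to prove \eqref{eq:lower} up to such a factor.

\textbf{Parameters.}
Choose $x,y,z\ge0$ with $2(x+y+z)^2=\Gamma$ and $0<x<1$, such that the last
constraint of \eqref{eq:var} is strict, $y=0$ if $a=0$, and $y<1$ if $a=1$. For
finite $t$, scale down the optimizer of \eqref{eq:var}. For $t=\infty$, take
$z<x<1$ close to $1$ and $y$ close to $a$ (large if $a=\infty$), and scale
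down. Put $R=\sqrt g/(x+y+z)$ and $U=R^2/2=g/\Gamma$.

\textbf{Noise.}
The Kearns--Saul inequality \cite{ks}, proved in \cite{bk}, states that a
Bernoulli variable $\zeta$ with mean $p\in(0,\frac12)$ satisfies
\[
\E\,e^{s(\zeta-p)}\le\exp\Big(\frac{(1-2p)s^2}{4\log((1-p)/p)}\Big)
\qquad\text{for all }s\in\mathbb{R}.
\]
For $h\ge0$, let $p_h=1/(1+e^{h^2/2})$ and $\xi_h=h(\zeta-p_h)$, where $\zeta$
has mean $p_h$. Then $\E e^{s\xi_h}\le e^{s^2/2}$ and $hp_h<1$.

Let the $d$ noise entries be independent, each equal to $\xi_{xR}$ or to
$-\xi_{yR}$ according to a fair coin. Then \eqref{eq:subg} holds. When
$\zeta=1$, we say that the entry \emph{jumps up} in the first case and
\emph{jumps down} in the second. An up jump puts the entry within $1$ of $xR$
and has probability between $\frac14e^{-x^2U}$ and $e^{-x^2U}$. A down jump
puts it within $1$ of $-yR$ and has probability at least $\frac14e^{-y^2U}$.
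With probability at least $\frac12$ there is no jump, and the entry is within
$1$ of $0$.

\textbf{Image.}
Each patch is a single pixel with $d$ channels, and each pixel has one
component. There are $n_+=\lceil e^{bU}\rceil$ foreground pixels with mean $0$,
and $n_-=\lceil n_+e^{(1-x^2)U}\rceil$ background pixels with mean
$(\sqrt g+2,0,\dots,0)$. Every window is the whole image. Thus
$\kappa=\rho_{\min}=1$ and $\G^*\ge g$.

We choose $b>\max\{0,x^2+y^2-1\}$. If $a\in\{0,1\}$, we also require $b<x^2$,
which is possible because $x>0$ and $y<1$, and we make all noise vectors
independent. If $a=\infty$, the foreground pixels of an image share one noise
vector, and the background pixels have independent ones.

\textbf{Error rate.}
Two events have probability tending to one.
\begin{itemize}
\item No foreground training patch has an up jump. Indeed, $n$ is polynomial in
$U$, and a union bound gives failure probability at most $dnn_+e^{-x^2U}\to0$
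for $a\in\{0,1\}$, and at most $dne^{-x^2U}\to0$ for $a=\infty$.
\item At least $c\,nn_+e^{(1-x^2-y^2)U}$ background training patches jump down
in the first entry and have no other jump. Their number is binomial with a mean
of at least this order. The mean diverges by the choice of $b$, so Chebyshev's
inequality applies.
\end{itemize}
On these events, consider a foreground test patch that jumps up in its first
entry and has no other jump. It is at distance at least $xR-2$ from every
foreground training patch. It is at distance at most $zR+O(1)$ from the
background patches just counted. If $t=\infty$, it is mislabeled for large $g$
because $z<x$. If $t<\infty$, it is mislabeled for large $g$ because
\[
\frac{V_{-1}}{V_{+1}}
\ge\exp\Big(\big[1-x^2-y^2-t(z^2-x^2)\big]U-O(R)\Big)\longrightarrow\infty .
\]
A foreground test patch is of this kind with probability at least $ce^{-x^2U}$,
and at least a fraction $ce^{-(1-x^2)U}$ of the pixels are foreground. Hence
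$\Err\ge ce^{-U}=ce^{-g/\Gamma}$.

If $a=0$, then $y=0$, so every background patch has first entry at least
$\sqrt g+1$. On the first event, every foreground training patch has first
entry at most $1$. Thus $\G\ge g$.

\textbf{Arbitrary algorithms.}
Take one pixel with two equally likely components of opposite labels, standard
Gaussian noise, and means at distance $\Delta=\sqrt g+g^{1/4}$. By
\eqref{eq:tail}, all $n=\lceil g^2\rceil$ training noise vectors have norm at
most $g^{1/4}/2$ with probability tending to one, and then $\G\ge g$. For any
training data, the error of any algorithm is at least the Bayes error
$\Prob(\mathcal{N}(0,1)\ge\Delta/2)=e^{-g/8-o(g)}$. \qed

\section{Proof of Theorem \ref{thm:dim}}

We use the classical leave-one-out counting argument. Fix a pixel $i$, and give
the test image the index $0$. Call an ordered pair of distinct indices
$u,v\in\{0,\dots,n\}$ a \emph{conflict} if $L_u(i)\ne L_v(j)$ and
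$\|Y_u[i]-Y_v[j]\|^2\le g$ for some $j\in N(i)$. If $\G>g$, then every conflict
involves the index $0$. When a conflict exists, at most two indices belong to
all conflicts. The $n+1$ images are exchangeable, so
\[
\Prob(\G>g\text{ and a conflict exists})\le\frac2{n+1}.
\]

The probability that no training image has $K_u(i)=K(i)$ is
$\sum_c\rho_{ic}(1-\rho_{ic})^n\le\Cmax/(n+1)$. Otherwise, let $u$ be the first
such image. Given the components at pixel $i$, the vector $(Y[i]-Y_u[i])/\sqrt2$
satisfies \eqref{eq:subg}. By \eqref{eq:tail}, $\|Y[i]-Y_u[i]\|^2>h$ has
conditional probability at most $\exp(-(\sqrt h-\sqrt{2d})^2/4)$.

Suppose that $\G>g$ and none of these three events occurs. A correctly labeled
patch then lies within squared distance $h\le g$ of $Y[i]$, and every wrongly
labeled patch lies beyond squared distance $g$. So the nearest neighbor has the
correct label. For finite $\theta$, the correct vote is at least
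$e^{-\theta h}$, while the wrong vote is less than
$n|N|e^{-\theta g}=e^{-\theta h}$. Averaging over $i$ completes the proof. \qed

\end{document}
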